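# NEARLY OPTIMAL RATES OF CONVERGENCE IN GREEDY PROJECTION PURSUIT REGRESSION WITH BACKFITTING

Claude

*Autonomous unpublished manuscript*

Projection pursuit regression is studied in a version with backfitting, a band-limited kernel smoother and a smooth fitting weight. The bandwidth and the number of terms are chosen by cross validation with one split. Suppose the regression function is a finite sum of $p$-smooth functions of $k$ linear combinations of the $d$ covariates, the errors are subexponential, and the design density is positive and analytic near the compact set on which accuracy is measured. For fixed $d$, the integrated squared error is shown to be at most $n^{-2p/(2p+k)}$ times a power of $\log n$. This is Stone's optimal exponent, and the procedure uses neither $p$, $k$ nor the number of summands. For an infinitely differentiable density the extra factor is an arbitrarily small power of $n$.

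*Key words and phrases.* Projection pursuit, greedy algorithm, backfitting, bandwidth, cross validation, optimal rates of convergence.

## 1. Introduction.

Suppose $(X_1,Y_1),\dots,(X_{2n},Y_{2n})$ are independent copies of $(X,Y)$, where $X\in\mathbb R^d$, $d\ge2$, and $Y=m(X)+\varepsilon$ with $E[\varepsilon|X]=0$. An estimator $g$ of $m$ will be judged by
$$d_I(g,m)=\int (g-m)^2wf,$$
where $f$ is the design density and $w$ is a weight function.

Härdle and Marron (1985) proved that cross validation selects an asymptotically optimal bandwidth for a kernel estimator. They gave two reasons for wanting this. An automatic smoother is needed inside the projection pursuit algorithm of Friedman and Stuetzle (1981), and Stone (1982) had asked for one estimator that attains the optimal rate at every smoothness. Their theorem concerns a single application of a smoother. The question taken up here is whether the iterative algorithm itself attains Stone's rates, including the faster rates for models with low-dimensional structure that were its purpose.

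The algorithm is run on the first $n$ observations. Given a fitting weight $u\ge0$, write
$$\langle g,g'\rangle_n=n^{-1}\sum_{i=1}^n g(X_i)\overline{g'(X_i)}\,u(X_i),\qquad \|g\|_n^2=\langle g,g\rangle_n,$$
and use the same notation for vectors indexed by $i$. For a bandwidth $h$, let $\mathcal B_h$ consist of the univariate functions
$$g(z)=\int_{-1/h}^{1/h}c(\omega)e^{i\omega z}\,d\omega,\qquad |g|^2:=\int|c|^2<\infty .$$
The *smooth* of a vector $Z$ along a unit vector $b$ is $S_bZ=g(b\cdot X)$, where $g\in\mathcal B_h$ minimizes
$$\|Z-g(b\cdot X)\|_n^2+n^{-1}|g|^2 .$$
This $g$ is a linear combination of the functions $K((z-b\cdot X_i)/h)$, with $K(z)=\sin z/z$. Start from $\hat m_{h,0}=0$ and repeat two steps for $t=0,1,\dots$

*Search.* Form the residuals $Z_t=Y-\hat m_{h,t}(X)$ and the figure of merit
$$I_t(b)=\|Z_t\|_n^2-\|Z_t-S_bZ_t\|_n^2 .$$
Choose, measurably, any unit vector $b_{t+1}$ with $I_t(b_{t+1})\ge\frac12\sup_bI_t(b)$.

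*Backfitting.* Put $\hat m_{h,t+1}(x)=\sum_{j\le t+1}g_j(b_j\cdot x)$, where the $g_j\in\mathcal B_h$ minimize
$$\Big\|Y-\sum_j g_j(b_j\cdot X)\Big\|_n^2+n^{-2}\sum_j|g_j|^2 .$$

The second step is the fixed point of backfitting [see Buja, Hastie and Tibshirani (1989)]. A direction, once chosen, is never revised.

Earlier work is of two kinds. Optimal or nearly optimal rates for sums of ridge functions are known for estimators that search over all directions jointly; see Chen (1991) and Baraud and Birgé (2014). Conn and Li (2019) treat a single multi-index term by cross validating a bandwidth matrix.

For the greedy algorithm, Jones (1987) proved the convergence of the population version conjectured by Huber (1985), and Hall (1989) analyzed the first step with a kernel smoother. Jones (1992) obtained squared error $O(1/t)$ after $t$ relaxed steps. Barron, Cohen, Dahmen and DeVore (2008) turned such bounds into statistical rates; see also Zhan, Zhang and Xia (2022). Balancing $1/t$ against $t/n$ gives nothing faster than $n^{-1/2}$, however smooth the ridge functions are. Siegel and Xu (2022) improve the approximation exponent for smooth ridge dictionaries, by an amount of order $1/d$. Sharper results for orthogonal greedy algorithms, such as Zhang (2011), need a restricted isometry property. Ridge functions lack it, because directions can be arbitrarily close. To the author's knowledge, it has not been shown that this greedy search comes near the rate $n^{-2p/(2p+1)}$ for sums of $p$-smooth ridge functions, $p>1/2$, with arbitrary directions and correlated covariates.

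The argument below rests on the fact that the fitted spaces are translation invariant. This forces the Fourier transform of the weighted population residual to stay near the spectrum of $m$, *whichever directions have been chosen*. Few greedy steps can then make progress, and once none does the fit is accurate.

Section 2 bounds the number of steps and the error. Section 3 treats cross validation, and Section 4 gives examples. Proofs occupy Sections 5–10.

## 2. Accuracy of the greedy algorithm.

Fix $p>0$, $B>0$ and integers $r\ge1$, $1\le k\le d$. The assumptions are:

(A.1) For some polynomial $\varphi$, the set $\Omega=\{\varphi\ge0\}$ lies in the unit ball and $\{\varphi>0\}$ is nonempty. The fitting weight is $u=e^{-1/\varphi}$ where $\varphi>0$, and $u=0$ elsewhere. Also $0\le w\le Cu^2$ for some constant $C$.

(A.2) On a neighborhood of $\Omega$, $X$ has a positive density $f$ which is either (a) real analytic or (b) infinitely differentiable.

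(A.3) $E[\exp(|\varepsilon|/B)\,|\,X=x]\le2$ for $x\in\Omega$.

(A.4) $m$ belongs to the class $\Theta=\Theta(p,k,r,B)$ of functions which on $\Omega$ have the form
$$m(x)=\sum_{j=1}^r G_j(P_jx),$$
where each $P_j$ is a $k\times d$ matrix with orthonormal rows and each $G_j$ has Hölder norm of order $p$ at most $B$ on $\mathbb R^k$.

Put $L_n=(\log n)^{4d+4}$ in case (a). In case (b) put $L_n=n^\eta$, where $\eta>0$ is fixed but arbitrary. Constants below may depend on $p,k,r,B,d,\eta$, the weights and the law of $X$. They do not depend on $m\in\Theta$ or on the error distribution.

**THEOREM 1.** *Assume* (A.1)–(A.4). *Let $1/h$ be the largest power of $2$ not exceeding $n^{1/(2p+k)}$. Stop the algorithm at*
$$\hat t=\min\{t:\ I_t(b_{t+1})\le L_n/(nh)\}.$$
*Then there is a constant $C$ such that, for large $n$, with probability at least $1-Cn^{-2}$,*
$$\hat t\le L_n\,h^{-(k-1)}\qquad\text{and}\qquad d_I(\hat m_{h,\hat t},m)\le CL_n^2\,n^{-2p/(2p+k)} .$$

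Stopping when the figure of merit falls below a threshold is the rule of Friedman and Stuetzle, apart from normalization. For $k=1$ and an analytic density, the number of terms is at most a power of $\log n$.

Condition (A.1) removes boundary effects, as the weight function does in Härdle and Marron (1985). After rescaling, it covers any bounded $w$ with compact support inside an open set on which $f$ is positive and smooth, since $\varphi$ can be found by Weierstrass' theorem. Nothing is claimed at the edge of the design.

Condition (A.2) is the substantial restriction. In case (b), only finitely many derivatives are used for a given $\eta$, but rough densities are not covered. The covariates may be dependent, and their law away from $\Omega$ is arbitrary.

Condition (A.4) requires no separation of the $P_j$ and no identifiability.

The proof uses backfitting, the particular smoother, and the fact that the ridge constant is smaller in backfitting than in the search. It does not apply to the Nadaraya–Watson smoother or to the algorithm without backfitting.

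## 3. Stone's optimal rates.

The bandwidth in Theorem 1 depends on $p$ and $k$. To remove this dependence, let $\tilde m_{h,t}$ be $\hat m_{h,t}$ truncated at $\pm\log n$. Among $h\in\{1,\frac12,\frac14,\dots\}\cap[1/n,1]$ and $0\le t\le n$, choose the pair that minimizes
$$CV(h,t)=n^{-1}\sum_{i=n+1}^{2n}\big[Y_i-\tilde m_{h,t}(X_i)\big]^2w(X_i).$$
Call the resulting estimator $\hat m$. It depends only on the data and the two weights.

**THEOREM 2.** *Assume* (A.1)–(A.3). *For every $p,k,r$ there is a constant $C$ such that, for large $n$,*
$$\sup_{m\in\Theta(p,k,r,B)}P_m\Big[d_I(\hat m,m)\ge CL_n^2\,n^{-2p/(2p+k)}\Big]\le Cn^{-2}.$$

By the Borel–Cantelli lemma, the bound on $d_I$ holds for all large $n$ with probability one.

The class $\Theta$ contains a Hölder ball of functions of the first $k$ coordinates. So if the errors are normal and $w$ is bounded below on some ball, the lower bound of Stone (1982) shows that the exponent cannot be improved. The power of $\log n$ has not been optimized.

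## 4. Examples.

If $k=1$, then $m(x)=\sum_jG_j(a_j\cdot x)$ is the projection pursuit model. For $p=2$, the rate is $n^{-4/5}$ in every fixed dimension, up to the factor $L_n^2$. The $a_j$ may be nearly parallel, and there may be more than $d$ of them.

If $k=2$, the class contains models with pairwise interactions in unknown rotated coordinates. The rate is the bivariate one, although only univariate smoothers are used. This is the dimensionality reduction principle of Stone (1985).

If $k=d$, no structure is assumed. The same estimator then loses at most the factor $L_n^2$ against the optimal $d$-variate rate, for every $p$.

## 5. Proof of Theorem 1.

Throughout, $n$ is large and $C$ is a generic constant. Complex-valued functions are allowed. The minimizers in Section 1 remain real, being unique solutions of problems invariant under conjugation. Write
$$\kappa=1/h,\quad \lambda=n^{-2},\quad \rho=uf,\quad \chi_\xi(x)=e^{i\xi\cdot x},\quad \langle g,g'\rangle=\int g\bar g'\rho,\quad \|g\|^2=\langle g,g\rangle .$$
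For a measure $\nu$, $\|\nu\|$ is its total variation.

Let $E$ be the union of the row spaces of the $P_j$, and let $\Gamma=\{\zeta\in E:|\zeta|\le\kappa/2\}$. Cut each $G_j$ off smoothly outside the unit ball. Then convolve it with a kernel whose Fourier transform is a smooth cutoff at frequency $\kappa/2$. This gives a measure $\mu$ on $\Gamma$ and a function $m^\circ$ with
$$m^\circ=\int\chi_\zeta\,\mu(d\zeta),\qquad \sup_\Omega|m-m^\circ|\le C\kappa^{-p},\qquad \|\mu\|\le C\kappa^k\le Cn. \tag{5.1}$$

Let $J=\lceil\log n\rceil$ in case (a). In case (b), $J>d$ is a fixed integer, to be chosen shortly.

**LEMMA 1.** *There is a $\Lambda$ with $1\le\Lambda\le C\log^2n$ such that, for every unit vector $\theta$, $1\le j\le J$ and $\xi\ne0$,*
$$|\partial_\theta^j\rho|\le j!\,\Lambda^j(\rho+n^{-4}1_\Omega),\qquad \Big|\int\sqrt\rho\,\chi_\xi\Big|\le C(\Lambda J/|\xi|)^J .$$

The proof of Lemma 1 is in Section 6. Define
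$$R=4\Lambda Jn^{10/J},\qquad D=R^{d-k}\kappa^{k-1}\log n,\qquad T=\lceil D(\log n)^{d+2}\rceil,$$
$$s=\lceil C_0T\kappa R^{d-1}\rceil,\qquad \gamma^2=C_1s(\log n)^4/n,$$
where $C_0$ and $C_1$ are large constants. In case (a), $R\le C\log^3n$. In case (b), $R$ is bounded by an arbitrarily small power of $n$ when $J$ is large. So in both cases it may be arranged that
$$2R\le\kappa,\qquad R^d\le n,\qquad\gamma\to0,\qquad R^{d-1}(\log n)^{d+7}\le CL_n. \tag{5.2}$$
It follows that
$$T\kappa\le s\le n,\qquad T\le L_n\kappa^{k-1},\qquad \kappa^{-2p}\le C\gamma^2\le CL_n^2\kappa^k/n. \tag{5.3}$$

Let $\Gamma_R$ be the closed $R$-neighborhood of $\Gamma$. It lies in the ball of radius $\kappa$, and its volume is at most $C\kappa^kR^{d-k}\le Cn$. Choose $C_0$ so that, for any unit vectors $b_1,\dots,b_T$, at most $s$ points of $\mathbb Z^d$ lie within distance $R$ of
$$\Gamma_R\cup\{\omega b_j:|\omega|\le\kappa,\ j\le T\}. \tag{5.4}$$

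The next two lemmas are deterministic and hold for *arbitrary* unit vectors $b_1,\dots,b_T$. For $t\le T$ and $c=(c_1,\dots,c_t)$ with $c_j\in L^2[-\kappa,\kappa]$, put
$$v_c=\sum_{j\le t}\int c_j(\omega)\chi_{\omega b_j}\,d\omega,\qquad |c|^2=\sum_j\int|c_j|^2 .$$
Let $c^t$ minimize $\|m^\circ-v_c\|^2+\lambda|c|^2$. Define the population residual and its weighted Fourier transform by
$$q_t=m^\circ-v_{c^t},\qquad F_t(\xi)=\langle q_t,\chi_\xi\rangle .$$

**LEMMA 2.** *For every $t\le T$, $|F_t(\xi)|\le Cn^{-9}$ when $\xi\notin\Gamma_R$, and $\int_{\mathbb R^d\setminus\Gamma_R}|F_t|^2\le Cn^{-17}$.*

The proof of Lemma 2 is in Section 7.

**LEMMA 3.** (i) *Every continuous function $F$ satisfies*
$$\int_{\Gamma_R}|F|^2\le CD\sup_b\int_{-\kappa}^\kappa|F(\omega b)|^2d\omega .$$
(ii) *For at least $T/2$ of the indices $t\in\{0,\dots,T-1\}$,*
$$\int_{-\kappa}^\kappa|F_t(\omega b_{t+1})|^2d\omega\le C\lambda. \tag{5.5}$$

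The proof of Lemma 3 is in Section 8. Randomness enters only through:

**LEMMA 4.** *With probability at least $1-Cn^{-2}$ the following holds. Let $\Xi$ be any subset of the ball of radius $\kappa$ that has at most $s$ points of $\mathbb Z^d$ within distance $R$. Let $v=\int\chi_\xi\,\nu(d\xi)$ for any complex measure $\nu$ on $\Xi$. Then*
$$\big|\|v\|_n^2-\|v\|^2\big|\le\gamma\|v\|^2+Cn^{-9}\|\nu\|^2,\qquad |\langle\varepsilon,v\rangle_n|\le\gamma\|v\|+Cn^{-9}\|\nu\| .$$

The proof of Lemma 4 is in Section 9. From now on this event is assumed, and $b_1,\dots,b_T$ are the directions produced by the algorithm when it is run without stopping.

*The figure of merit.* The operator $S_b$ is self-adjoint for $\langle\cdot,\cdot\rangle_n$, with $0\le S_b\le1$. Since $I_t(b)=\langle(2S_b-S_b^2)Z_t,Z_t\rangle_n$, it follows that
$$M_t(b)\le I_t(b)\le2M_t(b), \tag{5.6}$$
where
$$M_t(b)=\langle S_bZ_t,Z_t\rangle_n=\max_{0\ne g\in\mathcal B_h}\frac{|\langle Z_t,g(b\cdot X)\rangle_n|^2}{\|g(b\cdot X)\|_n^2+n^{-1}|g|^2}.$$
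Because $\rho$ is bounded and supported in the unit ball, $\|g(b\cdot X)\|^2\le C|g|^2$. By Lemma 4 the same bound holds for $\|\cdot\|_n$. Put $\hat F_t(\xi)=\langle Z_t,\chi_\xi\rangle_n$. Taking the $g$ with coefficients $\hat F_t(\omega b)$ gives
$$\int_{-\kappa}^\kappa|\hat F_t(\omega b)|^2d\omega\le CI_t(b)\qquad\text{for all }b. \tag{5.7}$$

*Sample and population residuals.* Let $\mathcal H$ be the Hilbert space of triples $z=(\alpha,a,c)$, where $\alpha\in\mathbb C$, $a\in L^2(\Gamma_R)$ and $c=(c_1,\dots,c_T)$. Denote its natural inner product and norm by $(\cdot,\cdot)$ and $|\cdot|$. Put
$$v_z=\alpha m^\circ+\int a(\xi)\chi_\xi\,d\xi+v_c,$$
$$[z,z']=\langle v_z,v_{z'}\rangle+\lambda(z,z'),\qquad [z,z']_n=\langle v_z,v_{z'}\rangle_n+\lambda(z,z'),$$
$$\Delta(z,z')=[z,z']_n-[z,z'],\qquad \ell(z)=\langle Y-m^\circ(X),v_z\rangle_n,\qquad \|z\|_*^2=[z,z].$$
The spectral measure of $v_z$ is carried by the set (5.4) and has total variation at most $Cn|z|$. So Lemma 4, (5.1) and (5.3) give
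$$|\Delta(z,z')|\le2\gamma\|z\|_*\|z'\|_*,\qquad|\ell(z)|\le C\gamma\|z\|_*. \tag{5.8}$$
In particular, $[z,z]_n$ and $[z,z]$ are within a factor $2$ of each other.

Let $V_t$ be the subspace on which $\alpha=0$, $a=0$ and $c_j=0$ for $j>t$. Put $z^\circ=(1,0,0)$, so that $\|z^\circ\|_*\le C$. Let $z_t$ be the $[\cdot,\cdot]$-projection of $z^\circ$ on $V_t$, and let $y_t=z^\circ-z_t$. Then $v_{y_t}=q_t$ and $\|y_t\|_*\le C$.

Let $\hat z_t\in V_t$ be the coefficients of $\hat m_{h,t}$. The normal equations say that the functional
$$z\mapsto[z^\circ-\hat z_t,z]_n+\ell(z)\quad\text{vanishes on }V_t. \tag{5.9}$$
For $z=\hat z_t-z_t$ this reads $[z,z]_n=\Delta(y_t,z)+\ell(z)$. Hence
$$\|\hat z_t-z_t\|_*\le C\gamma. \tag{5.10}$$

Now suppose $z$ has $\alpha=0$ and $c_1=\dots=c_t=0$. Let $z^\perp$ be $z$ minus its $[\cdot,\cdot]_n$-projection on $V_t$. The functional in (5.9) equals $\langle Z_t,v_z\rangle_n$ at $z$. It has the same value at $z^\perp$, where it equals $[y_t,z^\perp]_n+\ell(z^\perp)$. Also $[y_t,z^\perp]=[y_t,z]=\langle q_t,v_z\rangle$. Therefore
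$$\langle Z_t,v_z\rangle_n=\langle q_t,v_z\rangle+\Delta(y_t,z^\perp)+\ell(z^\perp). \tag{5.11}$$

*The algorithm stops before step $T$.* For $t<T$, let $x_t\in\mathcal H$ have $c_{t+1}$ as its only nonzero component and attain $M_t(b_{t+1})$. Normalize it by
$$\|v_{x_t}\|_n^2+n^{-1}|x_t|^2=1 .$$
Then $|x_t|^2\le n$, so for every $t$ satisfying (5.5),
$$|\langle q_t,v_{x_t}\rangle|^2\le Cn\lambda=C/n. \tag{5.12}$$
The vector $x_t^\perp$, formed relative to $V_t$, lies in $V_{t+1}$. Hence the $x_t^\perp$ are $[\cdot,\cdot]_n$-orthogonal, with norms at most $1$. Bessel's inequality and (5.8) give, for any fixed $y$,
$$\sum_t|\ell(x_t^\perp)|^2\le C\gamma^2,\qquad\sum_t|\Delta(y,x_t^\perp)|^2\le C\gamma^2\|y\|_*^2. \tag{5.13}$$

To let $y$ vary with $t$, use the dyadic device of Rademacher and Menshov. Put $\delta_j=y_j-y_{j+1}$ for $j<T$, $\delta_T=y_T$, and $\delta_j=0$ for $j>T$. These vectors are $[\cdot,\cdot]$-orthogonal, $\sum_j\|\delta_j\|_*^2\le C$, and $y_t=\sum_{j\ge t}\delta_j$.

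Let $2^l$ be the least power of $2$ exceeding $T$. For a dyadic interval $A\subset[0,2^l)$, write $\delta_A=\sum_{j\in A}\delta_j$. Each $y_t$ is a sum of at most $l+1$ distinct vectors $\delta_A$, and each $j$ belongs to $l+1$ intervals. So
$$\sum_t|\Delta(y_t,x_t^\perp)|^2\le(l+1)\sum_A\sum_t|\Delta(\delta_A,x_t^\perp)|^2\le C\gamma^2\log^2n. \tag{5.14}$$

Combine (5.6) and (5.11)–(5.14), noting that $T/n\le\gamma^2$. The sum of $I_t(b_{t+1})$ over the indices satisfying (5.5) is at most $C\gamma^2\log^2n$. There are at least $T/2$ such indices, so one of them has
$$I_t(b_{t+1})\le\frac{C\gamma^2\log^2n}{T}\le\frac{C\kappa R^{d-1}\log^6n}{n}<\frac{L_n\kappa}{n},$$
by (5.2). Thus $\hat t<T\le L_n\kappa^{k-1}$.

*The error at the stopping time.* Let $t=\hat t$, so that $\sup_bI_t(b)\le2L_n\kappa/n$. Write $e_n^2=L_n^2\kappa^k/n$. By Lemma 3(i), (5.7) and $D\le T$,
$$\int_{\Gamma_R}|\hat F_t|^2\le Ce_n^2 .$$
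Apply (5.11) to $z=(0,a,0)$, where $a$ is the restriction of $F_t$ to $\Gamma_R$. Then
$$\langle q_t,v_z\rangle=|z|^2,\qquad|\langle Z_t,v_z\rangle_n|\le Ce_n|z| .$$
By Plancherel's theorem, $\|z^\perp\|_*\le C\|z\|_*\le C|z|$. Since $\gamma\le Ce_n$, it follows from (5.8) and (5.11) that $|z|\le Ce_n$. Lemma 2 and Plancherel's theorem now give
$$\int|q_t|^2\rho^2=(2\pi)^{-d}\int|F_t|^2\le Ce_n^2 .$$
Finally,
$$\hat m_{h,t}-m=v_{\hat z_t-z_t}-q_t+(m^\circ-m),$$
and $wf\le C\rho^2\le C\rho$ by (A.1) and (A.2). With (5.1), (5.3) and (5.10), this yields $d_I(\hat m_{h,t},m)\le Ce_n^2$. Theorem 1 follows because $\kappa^k/n\le n^{-2p/(2p+k)}$. ∎

## 6. Proof of Lemma 1.

There is a $c>0$ such that $|1/\varphi(x+z\theta)-1/\varphi(x)|\le1$ whenever $\varphi(x)>0$ and $z\in\mathbb C$ satisfies $|z|\le c\varphi(x)^2$. With $y=1/\varphi(x)$, Cauchy's estimate gives
$$|\partial_\theta^j\sqrt u(x)|\le2\,j!\,(Cy^2)^je^{-y/2}.$$
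Put $y_0=4J+4\log n\le C\log n$. For $j\le J$, the function $y^{2j}e^{-y/2}$ decreases on $y\ge y_0$. Treating $y\le y_0$ and $y>y_0$ separately gives
$$|\partial_\theta^j\sqrt u|\le2\,j!\,(C\log^2n)^j(\sqrt u+n^{-2}1_\Omega),\qquad0\le j\le J.$$
This also holds where $\varphi\le0$, since all derivatives vanish there.

By (A.2), $|\partial_\theta^j\sqrt f|\le j!\,C^j\sqrt f$ on $\Omega$ for $j\le J$. Leibniz's rule then gives
$$|\partial_\theta^j\sqrt\rho|\le C\,j!\,(C\log^2n)^j(\sqrt\rho+n^{-2}1_\Omega).$$
A second use of Leibniz's rule, for $\rho=\sqrt\rho\sqrt\rho$, gives the first assertion. The second follows on integrating by parts $J$ times in the direction of $\xi$. ∎

## 7. Proof of Lemma 2.

The idea of obtaining off-diagonal decay by continuing a group action to complex parameters is that of Combes and Thomas (1973). Here the group is translation of the design.

Fix $t\le T$ and $\xi\ne\zeta$. For a complex integrable function $\sigma$, define an operator $A_\sigma$, a vector $\beta_\sigma$ and a linear functional $\beta'_\sigma$ on the space of coefficients $c$ by
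$$(A_\sigma c,c')=\int v_c\bar v_{c'}\sigma+\lambda(c,c'),\qquad(\beta_\sigma,c')=\int\chi_\zeta\bar v_{c'}\sigma,\qquad\beta'_\sigma(c)=\int v_c\bar\chi_\xi\sigma .$$
All three are affine in $\sigma$. They are continuous for the $L^1$ norm because
$$\sup|v_c|^2\le2\kappa T|c|^2\le2n|c|^2. \tag{7.1}$$
When $A_\sigma$ is invertible, put
$$\Psi(\sigma)=\Psi_{\xi,\zeta}(\sigma)=\int\chi_\zeta\bar\chi_\xi\sigma-\beta'_\sigma(A_\sigma^{-1}\beta_\sigma).$$
Since $A_\rho\ge\lambda$, $\Psi$ is Lipschitz in an $L^1$-neighborhood of $\rho$.

The number $\Psi(\rho)$ is the inner product with $\chi_\xi$ of the residual from the penalized regression of $\chi_\zeta$. By linearity,
$$F_t(\xi)=\int\Psi_{\xi,\zeta}(\rho)\,\mu(d\zeta)\qquad(\xi\notin\Gamma). \tag{7.2}$$
It will be shown that
$$|\Psi_{\xi,\zeta}(\rho)|\le8\big(4\Lambda J/|\xi-\zeta|\big)^J. \tag{7.3}$$

Let $\theta=(\xi-\zeta)/|\xi-\zeta|$, and for real $y$ put $\rho_y(x)=\rho(x+y\theta)$. Replacing $x$ by $x-y\theta$ in $v_c$ multiplies $c_j(\omega)$ by $e^{-iy\omega b_j\cdot\theta}$. This is a unitary map of the coefficients, so it preserves the penalty. A change of variables therefore gives
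$$\Psi(\rho_y)=e^{iy|\xi-\zeta|}\,\Psi(\rho).$$
For complex $z$, define the Taylor polynomial
$$\sigma_z=\sum_{j=0}^J\frac{z^j}{j!}\,\partial_\theta^j\rho .$$
With $n$ fixed and real $y\to0$, $\rho_y-\sigma_y=o(|y|^J)$ in $L^1$. Hence
$$\Psi(\sigma_y)=e^{iy|\xi-\zeta|}\,\Psi(\rho)+o(|y|^J). \tag{7.4}$$

Put $\tilde\rho=\rho+n^{-4}1_\Omega$. For $|z|\le1/(4\Lambda)$, Lemma 1 gives $|\sigma_z-\rho|\le\tilde\rho/3$. Also $\int\tilde\rho\le2$, and (7.1) gives $\int|v_c|^2\tilde\rho\le(A_\rho c,c)$. By the Cauchy–Schwarz inequality,
$$\big\|A_\rho^{-1/2}A_{\sigma_z}A_\rho^{-1/2}-1\big\|\le\tfrac13,$$
and both $A_\rho^{-1/2}\beta_{\sigma_z}$ and $\beta'_{\sigma_z}A_\rho^{-1/2}$ have norm at most $\frac43\sqrt2$. So $\Psi(\sigma_z)$ is holomorphic on this disc, and its modulus is at most $\frac83+\frac32\cdot\frac{32}9=8$.

By (7.4), its $J$th Taylor coefficient is $(i|\xi-\zeta|)^J\Psi(\rho)/J!$. Cauchy's estimate and $J!\le J^J$ give (7.3).

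For $|\xi-\zeta|>R$, the right side of (7.3) is at most $8n^{-10}(R/|\xi-\zeta|)^{d+1}$. The pointwise bound follows from (7.2) and $\|\mu\|\le Cn$. The integral bound follows from Minkowski's inequality and $R^d\le n$. ∎

## 8. Proof of Lemma 3.

Divide $[-\kappa,\kappa]$ into band $0$, where $|\omega|\le1$, and bands $l=1,\dots,\log_2\kappa$, where $2^{l-1}<|\omega|\le2^l$. Let $U_l$ be the set of unit vectors within distance $2^{1-l}R$ of $E$. Then $U_0$ is the whole sphere, and
$$\omega\text{ in band }l\ \text{ and }\ b\notin U_l\quad\Longrightarrow\quad\omega b\notin\Gamma_R. \tag{8.1}$$

Choose a maximal $2^{-l}$-separated set of centers in $U_l$. Partition $U_l$ into cells by assigning each point to a nearest center. The number $N_l$ of cells satisfies
$$N_l\le CR^{d-k}2^{l(k-1)}.$$
If $2^l<8R$, this follows from $N_l\le C2^{l(d-1)}$. Otherwise, dilate by $2^l$. The balls of radius $1/2$ about the centers are disjoint and lie in
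$$\{\xi:\ \big||\xi|-2^l\big|\le1,\ \operatorname{dist}(\xi,E)\le3R\}.$$
For each of the $r$ row spaces, fix the component of $\xi$ orthogonal to it. What remains is a $k$-dimensional shell of bounded thickness and radius of order $2^l$. A comparison of volumes gives the bound. Consequently $\sum_lN_l\le CD$.

The surface measure of $U_l$ is at most $CN_l2^{-l(d-1)}$. Part (i) follows from (8.1) by integrating in polar coordinates, band by band.

For part (ii), comparison with $c=0$ gives $\|q_t\|^2+\lambda|c^t|^2\le C$. The normal equations are $F_t(\omega b_j)=\lambda c_j^t(\omega)$ for $j\le t$ and almost all $\omega$. Hence
$$\int|q_t|\rho\le C,\qquad\sum_{j\le t}\int_{-\kappa}^\kappa|F_t(\omega b_j)|^2d\omega\le C\lambda. \tag{8.2}$$

Consider a cell of level $l$ with center $b^*$. Let $Q=\lceil\log n\rceil$. For $b$ in the cell, let $\Phi(b)$ be the vector of all monomials of degree at most $Q$ in the coordinates of $2^l(b-b^*)$. It has $N\le(Q+1)^d$ entries, each bounded by $1$.

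For $\omega$ in band $l$ and $x\in\Omega$, $|\omega(b-b^*)\cdot x|\le1$. Expanding the exponential in the definition of $F_t$ therefore gives
$$F_t(\omega b)=\beta_t(\omega)^{\mathsf T}\Phi(b)+O(1/Q!),\qquad|\beta_t(\omega)|\le C. \tag{8.3}$$
The bound on $\beta_t$ holds because the coefficient with multi-index $\alpha$ is at most $C/\alpha!$. The remainder is smaller than any power of $1/n$. The important point is that $\Phi$ depends on neither $\omega$ nor $t$.

The next step is the determinant count known as the elliptical potential argument [see Abbasi-Yadkori, Pál and Szepesvári (2011)]. Put
$$W_t=n^{-3}\,\mathrm{Id}+\sum\Phi(b_j)\Phi(b_j)^{\mathsf T},$$
summing over those $j\le t$ for which $b_j$ is in the cell. Call $t$ *exceptional* for the cell if $b_{t+1}$ lies in it and
$$\Phi(b_{t+1})^{\mathsf T}W_t^{-1}\Phi(b_{t+1})>1 .$$
The determinant of $W_t$ never decreases, and it more than doubles at an exceptional step. It starts at $n^{-3N}$ and, by a trace bound, is at most $(n^{-3}+T)^N$. So each cell has at most $C(\log n)^{d+1}$ exceptional indices. Over all cells and levels there are at most $CD(\log n)^{d+1}\le T/2$.

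Let $t$ be exceptional for no cell, and let $\omega$ be in band $l$. If $b_{t+1}\notin U_l$, then $|F_t(\omega b_{t+1})|\le Cn^{-9}$, by (8.1) and Lemma 2. Otherwise, in the cell containing $b_{t+1}$, the Cauchy–Schwarz inequality gives
$$|\beta^{\mathsf T}\Phi(b_{t+1})|^2\le\bar\beta^{\mathsf T}W_t\beta\qquad\text{for all }\beta\in\mathbb C^N .$$
Using (8.3), in either case
$$|F_t(\omega b_{t+1})|^2\le4\sum_{j\le t}|F_t(\omega b_j)|^2+Cn^{-3}.$$
Integrate over $\omega$, and use (8.2) and $\kappa\le n$, to obtain (5.5). ∎

## 9. Proof of Lemma 4.

The following result is Theorem 12.31 of Foucart and Rauhut (2013), and goes back to Rudelson and Vershynin (2008).

*Let $\psi_1,\dots,\psi_N$ be orthonormal for a probability measure and bounded by $A$. Let $X_1',\dots,X_n'$ be an independent sample from that measure. Suppose $0<\gamma<1$ and $n\ge CA^2\gamma^{-2}s\log^4N$, where $C$ is universal. Then, with probability at least $1-N^{-\log^3N}$,*
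$$\Big|n^{-1}\sum_i\Big|\sum_ja_j\psi_j(X_i')\Big|^2-|a|^2\Big|\le\gamma|a|^2$$
*for all $a\in\mathbb C^N$ with at most $s$ nonzero entries.*

It is applied here to an ordinary Fourier basis, so no such property is required of the ridge functions.

By (A.2), $P[X\in\Omega]<1$. Let $X_i'=X_i$ if $X_i\in\Omega$. Otherwise draw $X_i'$ independently and uniformly from $[-\pi,\pi]^d\setminus\Omega$. The density $\tilde f$ of $X_i'$ equals $f$ on $\Omega$ and is bounded below on the cube. So the functions
$$\psi_j=(2\pi)^{-d/2}\chi_j\,\tilde f^{-1/2},\qquad j\in\mathbb Z^d,$$
are orthonormal and uniformly bounded. Apply the quoted result to those with $|j|\le2n$. Then $n\le N\le(5n)^d$, so its condition holds when $C_1$ is large.

By (A.3) and Bernstein's inequality, with probability at least $1-Cn^{-2}$ also
$$\max_{|j|\le2n}\Big|n^{-1}\sum_i\varepsilon_i\sqrt{u(X_i)}\,\bar\psi_j(X_i')\Big|\le C\Big(\frac{\log n}n\Big)^{1/2},\qquad n^{-1}\sum_i|\varepsilon_i|\sqrt{u(X_i)}\le C. \tag{9.1}$$

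Given $v$, put $H=v\sqrt u$. Then $H(X_i)=H(X_i')$, $|H|\le\|\nu\|$ and $\int|H|^2\tilde f=\|v\|^2$. On the cube, $H=\sum_ja_j\psi_j$, where
$$a_j=(2\pi)^{-d/2}\int\Big(\int\sqrt\rho\,\chi_{\xi-j}\Big)\nu(d\xi).$$
By Lemma 1, the inner integral is at most $Cn^{-10}(R/|\xi-j|)^{d+1}$ in modulus when $|\xi-j|>R$.

Let $H_1$ be the part of the series with $j$ within distance $R$ of $\Xi$. It has at most $s$ terms, all with $|j|\le2n$, and
$$\sup|H-H_1|\le Cn^{-10}R^d\|\nu\|\le Cn^{-9}\|\nu\|.$$
Thus $|H|^2$ and $|H_1|^2$ differ everywhere on the cube by at most $Cn^{-9}\|\nu\|^2$. The coefficients of $H_1$ have Euclidean norm at most $\|v\|$, so the quoted result gives the first assertion. Their absolute sum is at most $\sqrt s\,\|v\|$, so (9.1) gives the second. ∎

## 10. Proof of Theorem 2.

Condition on the first $n$ observations. There are at most $n^2$ candidates $g=\tilde m_{h,t}$, each bounded by $\log n$. Apart from a term that does not depend on $g$, $CV(h,t)$ is the average $\bar U$ of $n$ independent copies of
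$$U=w(X)\big\{(g-m)^2(X)-2\varepsilon\,(g-m)(X)\big\}.$$
Here $EU=d_I(g,m)$. By (A.3), for $j\ge2$,
$$E|U|^j\le j!\,(C\log^2n)^{j-1}\,d_I(g,m).$$
Bernstein's inequality and a union bound show that, with probability at least $1-Cn^{-2}$, every candidate satisfies
$$|\bar U-d_I(g,m)|\le\tfrac13d_I(g,m)+C(\log n)^3/n .$$
On this event,
$$d_I(\hat m,m)\le2\min_{h,t}d_I(\tilde m_{h,t},m)+C(\log n)^3/n. \tag{10.1}$$

For large $n$, $|m|\le\log n$ on $\Omega$, so truncation does not increase $d_I$. On the event of Lemma 4, the pair $(h,\hat t)$ of Theorem 1 is among the candidates, because $\hat t<T\le n$. Theorem 2 now follows from (10.1) and Theorem 1. ∎
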